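\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Sample and Compute Efficiency\\ of Nested Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested sparsity, introduced by Chu, Pai, and Ma, routes a token first to an
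attention operator and then to an expert attached to that operator. Their main
theorem finds the limiting excess risk of a nested predictor and of a flat
mixture of experts in a linear model, and deduces that the nested predictor
needs fewer samples and less compute. Its proof shows that both function
classes are smooth manifolds near the target and then invokes the asymptotic
theory of constrained estimators. In this work, we prove the full theorem from
one explicit matrix inequality, obtained by expanding a square and applying
Cauchy--Schwarz. The inequality bounds the error in the weights by the error in
the prediction. The rest of the argument uses only linear algebra, the law of
large numbers, and the central limit theorem. The same proof covers all
attention patterns of rank at least two, where the original theorem assumes
invertible ones.
\end{abstract}

\section{Introduction}

\paragraph{Nested sparsity.} In a mixture-of-experts transformer, tokens choose
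their experts but share the attention weights. Chu, Pai, and Ma~\cite{CPM} let
tokens also choose among several attention operators, called \emph{columns},
each of which owns a set of experts. To explain the gains that they observe,
they analyze one linear layer of each architecture. Their main theorem
\cite[Section~5 and Appendix~F.1]{CPM} states that least squares on $T$ samples
has excess risk asymptotic in law to $\sigma^2\chi^2_d/T$, with an explicit $d$
that is smaller for the nested layer.

\paragraph{Redundant weights.} The value of $d$ is easy to guess: count the
weights and subtract the obvious symmetries. The work is to justify this count.
There could be further symmetries, the parametrization could degenerate to
first order, or distant weights could give predictions close to the target. The
proof in \cite[Appendix~F.2]{CPM}, which is the only earlier one we know,
excludes these possibilities one at a time. It determines the fibers and the
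kernel of the differential by an eigenvector argument, applies the constant
rank theorem on manifolds of fixed-rank matrices, and rules out distant weights
by extracting subsequences modulo a group action. The limit law is then taken
from a theorem of Geyer~\cite{Geyer}. This raises the question of \emph{whether
a single estimate can exclude all three at once}.

\paragraph{Our contributions.} We give such an estimate and build a
self-contained proof on it. Specifically:
\begin{itemize}
\item \textbf{An explicit stability inequality} (Lemma~\ref{lem:key}). We bound
from below the distance between two heads of linear attention in terms of their
weights. The bound holds globally, and its proof takes a few lines.
\item \textbf{An elementary proof of the full theorem}
(Appendix~\ref{app:proof}). The inequality confines every good fit to a small
ball in an affine space of weights, whose dimension is visibly $d$. The limit
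law then follows from the Pythagorean theorem. We use no manifolds, no theorem
on constrained estimation, and no result of~\cite{CPM}.
\item \textbf{Two by-products} (Appendix~\ref{app:further}). Patterns of rank
two suffice, and on a common noisy sample the nested fit has the smaller risk
with probability tending to one.
\end{itemize}
Earlier work, and the ideas that we borrow from it, are discussed in
Appendix~\ref{app:related}.

\section{Theoretical Analysis}\label{sec:theory}

This section recalls the setting of~\cite{CPM} and explains the idea of the
proof. The precise statement and the complete argument are in
Appendix~\ref{app:theory}. Throughout, $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$
without subscripts are Euclidean, so they are Frobenius for matrices.

\paragraph{The data.} A coarse label $c$ selects what is read from the context,
and a fine label $e$ selects the map applied to it.

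\begin{model}[\cite{CPM}]\label{model}
Take integers $C\ge2$, $E\ge1$, $S\ge2$, and $1\le r<D$. For $c\in[C]$ and
$e\in[E]$, the matrix $W_c^\star\in\R^{D\times D}$ is invertible, and
$A_c^\star\in\R^{r\times D}$ and $B_{ce}^\star\in\R^{D\times r}$ have rank $r$.
A sample $(c,e,X,y)$ has the following law.
\begin{enumerate}[nosep]
\item Every pair $(c,e)$ occurs with positive probability.
\item Given $(c,e)$, the context $X$ is made of mutually independent labels
$c_1,\dots,c_{S-1}$, uniform on $[C]$, and contents $z_1,\dots,z_S\in\R^D$,
whose law has a density and finite moments. The last token is the query, and
its label is $c_S=c$.
\item The response is $y=f^\star(c,e,X)+\varepsilon$, where $\varepsilon$ is
centered, has covariance $\sigma^2I$, and is independent of $(c,e,X)$, and
\[
f^\star(c,e,X)\doteq B_{ce}^\star A_c^\star
\sum_{i<S:\,c_i=c}(z_S^\top W_c^\star z_i)\,z_i .
\]
\end{enumerate}
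\end{model}

\paragraph{The two predictors.} The \emph{nested} and \emph{flat} predictors are
\begin{align}
f^{\rN}(c,e,X)&\doteq B_{ce}A_c\sum_{i<S:\,c_i=c}(z_S^\top W_cz_i)\,z_i,
\label{eq:nested}\\
f^{\rF}(c,e,X)&\doteq W^{\mathrm{out}}_{ce}W^{\mathrm{in}}_{ce}V
\sum_{i<S}(z_S^\top W_{cc_i}z_i)\,z_i. \label{eq:flat}
\end{align}
Their weights are arbitrary matrices $A_c,W^{\mathrm{in}}_{ce}\in\R^{r\times D}$,
$B_{ce},W^{\mathrm{out}}_{ce}\in\R^{D\times r}$, and
$V,W_c,W_{cc'}\in\R^{D\times D}$. Write $(\omega_t,y_t)_{t\in[T]}$ for $T$
independent samples, where $\omega$ abbreviates $(c,e,X)$. The empirical loss
and the excess risk of a function $f$ are
\[
L(f)\doteq\frac1T\sum_{t\in[T]}\norm{y_t-f(\omega_t)}^2,
\qquad
\cE(f)\doteq\Ex_\omega\norm{f(\omega)-f^\star(\omega)}^2 .
\]
For $s\in\{\rN,\rF\}$, a \emph{least squares fit} $\hat f^s$ is any minimizer
of $L$ among the functions that predictor $s$ can represent.

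\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The target has both forms \eqref{eq:nested} and \eqref{eq:flat}, but it
is out of reach of a flat predictor whose score is bilinear in the raw tokens.
\item For large $T$, the excess risk of $\hat f^s$ behaves like
$\sigma^2\chi^2_{d_s}/T$, and $1<d_{\rF}/d_{\rN}\le C$.
\item Measured in compute, the advantage of nesting rises with the context
length from $d_{\rF}/d_{\rN}$ to $Cd_{\rF}/d_{\rN}$.
\end{enumerate}
\end{theorem}

\paragraph{Why one inequality suffices.} A head with value map $G$ and pattern
$W$ is encoded by $P(G,W)(z)=(Gz)(Wz)^\top$, a matrix of quadratic forms. Split
$W=\lambda W^\star+Z$ with $Z$ orthogonal to $W^\star$. Then, with no remainder,
\[
P(G,W)-P(G^\star,W^\star)=P(\lambda G-G^\star,W^\star)+P(G,Z).
\]
In a suitable inner product, the cosine of the angle between the two terms is
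at most $\norm{W^\star}_{\mathrm{op}}/\norm{W^\star}<1$ in absolute value,
whatever $G$ and $Z$ are. The terms therefore cannot cancel. If their sum is
small, then $\lambda G$ is near $G^\star$ and $W/\lambda$ is near $W^\star$, at
a linear rate.

\section{Conclusion}

We have derived the efficiency theorem for nested sparsity from a bound on the
angle between two matrices of quadratic forms. This bound replaces the analysis
of fibers, differentials, and local manifold structure in the original proof.

Like the theorem itself, our argument is asymptotic and concerns one linear head
with observed labels. Since the constant in Lemma~\ref{lem:key} is explicit, it
may be a useful starting point for guarantees at finite sample sizes.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Related Work}\label{app:related}

\paragraph{The original proof.} Model~\ref{model} and Theorem~\ref{thm:main}
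are due to Chu, Pai, and Ma~\cite{CPM}. We keep their encoding of a head as
$(Gz)(Wz)^\top$, their ambient space of polynomial functions, and their
rescaling of the patterns to show that fits exist. Part~(a), part~(c), and the
bounds on $d_{\rF}/d_{\rN}$ are already short in~\cite{CPM}, and we prove them
in essentially the same way. Our simplification concerns the limit law in
part~(b), which takes up most of their proof.

\paragraph{Geometry of linear attention.} Henry, Marchetti, and Kohn~\cite{HMK}
determine the fibers of one layer of linear attention, prove that its function
class is closed, and show that it is singular only where the ranks of the
pattern and the value map have product at most one. Their results and the fiber
lemma of~\cite{CPM} are the closest precedents for Lemma~\ref{lem:key}, which
is a quantitative form of identifiability. Alexandr, Duan, and
Mont\'ufar~\cite{ADM} find equations satisfied by the class, and Ribot,
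Alexandr, and Seigal~\cite{RAS} ask when nearest points lie in its lower-rank
submodels. For ordinary matrix products, bounds on the error of the factors by
the error of the product are a familiar tool; see, e.g., \cite{Tu}.

\paragraph{Products of polynomials.} The inner product that we use is, up to a
constant, Bombieri's~\cite{BBEM}. Identity~\eqref{eq:identity} is the case of
linear factors in the identities of Reznick~\cite{Reznick} and of Beauzamy and
D\'egot~\cite{BD}, summed over matrix entries, and \eqref{eq:product} is the
corresponding case of Bombieri's inequality. We verify both directly.

\paragraph{Asymptotics of least squares.} Normalizing an estimated factor
against its true value is a standard device in reduced-rank
regression~\cite{Johansen}. Comparing a constrained fit with a projection onto
an approximating cone goes back to Chernoff~\cite{Chernoff}; see
also~\cite{Geyer}. Our last step is this comparison, written out for a quadratic
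loss and a linear space.

\section{Theoretical Analysis}\label{app:theory}

We state the theorem in Appendix~\ref{app:statement}, prove it in
Appendix~\ref{app:proof}, and record two consequences of the proof in
Appendix~\ref{app:further}.

\subsection{Sample and Compute Efficiency}\label{app:statement}

Let $\mathbf e_1,\dots,\mathbf e_C$ be the standard basis of $\R^C$, and put
$x_i\doteq(\mathbf e_{c_i},z_i)$. Replacing the score $z_S^\top W_{cc_i}z_i$ in
\eqref{eq:flat} by $x_S^\top Mx_i$, for a single matrix
$M\in\R^{(C+D)\times(C+D)}$, gives the \emph{narrow flat predictor}. The symbol
$\rightsquigarrow$ denotes convergence in distribution.

\begin{theorem}[Chu, Pai, and Ma~\cite{CPM}]\label{thm:main}
The following hold under Model~\ref{model}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The nested predictor equals $f^\star$ at
$(B_{ce},A_c,W_c)=(B_{ce}^\star,A_c^\star,W_c^\star)$. The flat predictor equals
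$f^\star$ at
$(W^{\mathrm{out}}_{ce},W^{\mathrm{in}}_{ce},V,W_{cc})
=(B_{ce}^\star,A_c^\star,I,W_c^\star)$ with $W_{cc'}=0$ for $c'\ne c$. No
weights make the narrow flat predictor equal to $f^\star$ almost surely.
\item Least squares fits exist almost surely for all large $T$. Any such fits
satisfy $T\,\cE(\hat f^s)\rightsquigarrow\sigma^2\chi^2_{d_s}$ as $T\to\infty$,
a limit with mean $\sigma^2d_s$, where
\begin{equation}\label{eq:dims}
\begin{aligned}
d_{\rN}&=CD^2+Cr(D-r)+CErD-C,\\
d_{\rF}&=C^2D^2+CEr(D-r)+CErD-C.
\end{aligned}
\end{equation}
Moreover, $1<d_{\rF}/d_{\rN}\le C$.
\item Charge $F_0+F_1k$ FLOPs, with $F_0,F_1>0$, for a sample in which $k$
tokens are scored. The expected costs per sample are then
$F_{\rN}=F_0+F_1(S-1)/C$ and $F_{\rF}=F_0+F_1(S-1)$. With a budget $F\to\infty$
and $T=\lfloor F/F_s\rfloor$ samples,
$F\,\cE(\hat f^s)\rightsquigarrow\sigma^2F_s\chi^2_{d_s}$, a limit with mean
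$\sigma^2d_sF_s$. The resulting risk levels $\sigma^2d_sF_s/F$ agree when the
flat budget is
\[
\kappa(S)\doteq\frac{d_{\rF}}{d_{\rN}}\cdot\frac{S_0+S-1}{S_0+(S-1)/C},
\qquad S_0\doteq F_0/F_1,
\]
times the nested budget. The function $\kappa$ is increasing, with
$\kappa(1)=d_{\rF}/d_{\rN}$ and $\kappa(S)\to Cd_{\rF}/d_{\rN}$ as $S\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We remove the symmetries of the weights by linear constraints, leaving an affine
space of dimension $d_s$. The lemma below shows that every prediction near
$f^\star$ comes from a point of this space near the true weights. The fit can
then be linearized.

For $G\in\R^{m\times D}$ and $W\in\R^{k\times D}$, define
$P(G,W)(z)\doteq(Gz)(Wz)^\top$. This is an $m\times k$ matrix of quadratic forms
in $z\in\R^D$. We give such matrices the inner product
$\ip{Q}{Q'}_{\rB}\doteq\frac12\sum_{j,l}\ip{\nabla^2Q_{jl}}{\nabla^2Q'_{jl}}$.
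The Hessian of $(g^\top z)(w^\top z)$ is $gw^\top+wg^\top$, and
\[
\tfrac12\ip{gw^\top+wg^\top}{g'w'^\top+w'g'^\top}
=\ip{g}{g'}\ip{w}{w'}+\ip{g}{w'}\ip{g'}{w}.
\]
Summing over the rows of the two factors gives
\begin{equation}\label{eq:identity}
\ip{P(G,W)}{P(G',W')}_{\rB}=\ip{G}{G'}\ip{W}{W'}+\ip{GW'^\top}{G'W^\top},
\end{equation}
and in particular
\begin{equation}\label{eq:product}
\norm{P(G,W)}_{\rB}\ge\norm{G}\,\norm{W}.
\end{equation}

\begin{lemma}\label{lem:key}
Let $W_0\in\R^{k\times D}$ have rank at least two, so that
$\rho\doteq\norm{W_0}_{\mathrm{op}}/\norm{W_0}<1$. Let $G,G_0\in\R^{m\times D}$,
and let $W=\lambda W_0+Z$ with $\lambda\in\R$ and $\ip{Z}{W_0}=0$. Then
\[
\norm{P(G,W)-P(G_0,W_0)}_{\rB}^2\ \ge\
(1-\rho)\big(\norm{\lambda G-G_0}^2\norm{W_0}^2+\norm{G}^2\norm{Z}^2\big).
\]
\end{lemma}

\begin{proof}
With $U\doteq\lambda G-G_0$, the difference on the left is $P(U,W_0)+P(G,Z)$.
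By \eqref{eq:product}, the two terms have norms at least
$a\doteq\norm{U}\norm{W_0}$ and $b\doteq\norm{G}\norm{Z}$. By
\eqref{eq:identity} and Cauchy--Schwarz, their inner product is
\[
\ip{UZ^\top}{GW_0^\top}\ge-\norm{U}\norm{Z}\norm{G}\norm{W_0}_{\mathrm{op}}
=-\rho ab .
\]
So the left side is at least $a^2+b^2-2\rho ab\ge(1-\rho)(a^2+b^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each assignment of the labels has positive probability, and given the labels the
contents have a joint density. Hence, for each assignment, a polynomial identity
in the contents that holds almost surely holds everywhere. All constants implied
by $O(\cdot)$ below depend only on the model.

\medskip\noindent\textit{Part (a).} The two representations are checked by
substitution. Fix $(c,e)$, and let $M_{22}$ be the lower right $D\times D$ block
of $M$. The part of the narrow predictor that is cubic in the contents is
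$W^{\mathrm{out}}_{ce}W^{\mathrm{in}}_{ce}V\sum_{i<S}(z_S^\top M_{22}z_i)z_i$,
which does not depend on $c_1,\dots,c_{S-1}$. The cubic part of $f^\star$ does.
It is zero when none of these labels is $c$, and when only $c_1$ is $c$ it
equals $P(B_{ce}^\star A_c^\star,W_c^\star)(z_1)\,z_S$, which is nonzero by
\eqref{eq:product}.

\medskip\noindent\textit{Part (b), the count.} In \eqref{eq:flat}, put
$B_{ce}\doteq W_{ce}^{\mathrm{out}}$ and $A_{ce}\doteq W^{\mathrm{in}}_{ce}V$,
and stack $W_{c1},\dots,W_{cC}$ into $\bar W_c\in\R^{CD\times D}$. The flat
class then consists of the functions
\begin{equation}\label{eq:form}
f_\theta(c,e,X)=\sum_{i<S}Q_{ce}(z_i)\,(\mathbf e_{c_i}\otimes z_S),
\qquad Q_{ce}=P(B_{ce}A_{ce},\bar W_c),
\end{equation}
where $\theta=(B_{ce},A_{ce},\bar W_c)_{c,e}$ ranges over the vector space
$\Theta_{\rF}$ of all such tuples. The nested class comes from the subspace
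$\Theta_{\rN}$ on which $A_{ce}$ does not depend on $e$ and $W_{cc'}=0$ for
$c'\ne c$. Let $\theta^\star=(B^\star_{ce},A_c^\star,\bar W_c^\star)_{c,e}
\in\Theta_{\rN}$ be the weights from part~(a). After moving an invertible
$r\times r$ factor from $A_c^\star$ into the $B_{ce}^\star$, we may assume that
$A_c^\star$ has orthonormal rows.

Call $\theta$ \emph{normalized} if, for all $c$ and $e$,
\[
(A_{ce}-A_c^\star)A_c^{\star\top}=0
\qquad\text{and}\qquad
\ip{\bar W_c-\bar W_c^\star}{\bar W_c^\star}=0 .
\]
The normalized weights in $\Theta_s$ form an affine space $\theta^\star+\cV_s$.
Each of the $CE$ matrices $B_{ce}$ contributes $rD$ dimensions. Each free matrix
$A_{ce}$ contributes $r(D-r)$, and there are $C$ of them for $s=\rN$ and $CE$
for $s=\rF$. Each of the $C$ matrices $\bar W_c$ contributes $D^2-1$ for $s=\rN$
and $CD^2-1$ for $s=\rF$. Thus $\dim\cV_s=d_s$, as given in \eqref{eq:dims}. The
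bounds on the ratio follow from
\begin{align*}
d_{\rF}-d_{\rN}&=C(C-1)D^2+C(E-1)r(D-r)>0,\\
Cd_{\rN}-d_{\rF}&=C\big[C\big(r(D-r)-1\big)+Er\big((C-2)D+r\big)+1\big]>0 .
\end{align*}

\medskip\noindent\textit{Part (b), from predictions to weights.} Let $\cH$ be
the finite-dimensional space of all sums of the form \eqref{eq:form} in which
the $Q_{ce}$ are arbitrary $D\times CD$ matrices of quadratic forms. Put
$\ip{h}{h'}_\pi\doteq\Ex\ip{h(\omega)}{h'(\omega)}$, so that
$\cE(f)=\norm{f-f^\star}_\pi^2$. If $\norm{h}_\pi=0$, then setting $z_i=0$ for
$1<i<S$ and varying $c_1,z_1,z_S$ shows that every $Q_{ce}$ is zero. So
$\norm{h}_\pi$ is a norm of the tuple $(Q_{ce})_{c,e}$, and equivalence of norms
gives
\begin{equation}\label{eq:equiv}
\norm{Q_{ce}}_{\rB}=O(\norm{h}_\pi).
\end{equation}

Let $\theta\in\Theta_s$ and $\Delta\doteq\norm{f_\theta-f^\star}_\pi$. Fix
$(c,e)$ and omit these indices. Write $\bar W=\lambda\bar W^\star+Z$ with
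$\ip{Z}{\bar W^\star}=0$, and let $\Lambda\doteq AA^{\star\top}$. As
$\bar W^\star$ has rank $D\ge2$, Lemma~\ref{lem:key} and \eqref{eq:equiv} yield
\begin{equation}\label{eq:three}
\norm{BA}\norm{Z}=O(\Delta),\qquad
\norm{\lambda BA-B^\star A^\star}=O(\Delta),\qquad
\norm{\lambda B\Lambda-B^\star}=O(\Delta),
\end{equation}
where the third bound comes from multiplying the second matrix by
$A^{\star\top}$. Let $2\beta>0$ be the least singular value of $B^\star$.
Suppose that $\Delta$ is below a small constant, so that for every $(c,e)$ the
least singular value of $\lambda B\Lambda$ is at least $\beta$. Then
$\lambda\ne0$ and $\Lambda$ is invertible. The substitution
\[
(B,A,\bar W)\mapsto(\lambda B\Lambda,\ \Lambda^{-1}A,\ \bar W/\lambda)
\]
normalizes $\theta$ and leaves $f_\theta$ unchanged. It stays in $\Theta_s$,
because $\lambda$ depends only on $c$, and so does $\Lambda$ when $s=\rN$.

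Now let $\theta$ be normalized, with $\Delta$ as small as before. Then
$\lambda=1$, $\Lambda=I$, $Z=\bar W-\bar W^\star$, and
$\norm{BA}\ge\norm{BAA^{\star\top}}=\norm{B}\ge\beta$. So \eqref{eq:three}
bounds $\norm{\bar W-\bar W^\star}$ and $\norm{B-B^\star}$ by $O(\Delta)$, and
\[
\beta\norm{A-A^\star}\le\norm{B(A-A^\star)}
\le\norm{BA-B^\star A^\star}+\norm{B-B^\star}=O(\Delta).
\]
We have shown that every function of class $s$ close enough to $f^\star$ can be
written as $f_{\theta^\star+v}$ with $v\in\cV_s$, and that every such $v$
satisfies
\begin{equation}\label{eq:stable}
\norm{v}=O\big(\norm{f_{\theta^\star+v}-f^\star}_\pi\big).
\end{equation}
Since $f_\theta$ is a polynomial in $\theta$, there is a linear map
$J\colon\Theta_{\rF}\to\cH$ with
\begin{equation}\label{eq:taylor}
f_{\theta^\star+v}-f^\star=Jv+O(\norm{v}^2)\qquad\text{for }\norm{v}\le1 .
\end{equation}
If $v\in\cV_s$ and $Jv=0$, then \eqref{eq:stable} and \eqref{eq:taylor}, applied
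to $\tau v$ with $\tau\to0$, force $v=0$. Hence $\cT_s\doteq J\cV_s$ has
dimension $d_s$. Let $\Pi_s$ be the orthogonal projection of $\cH$ onto $\cT_s$.

\medskip\noindent\textit{Part (b), the limit.} Put
$\norm{h}_T^2\doteq T^{-1}\sum_t\norm{h(\omega_t)}^2$, and define $\xi\in\cH$
and $n,\eta\ge0$ by
\[
\ip{\xi}{h}_\pi=\frac1T\sum_{t\in[T]}\ip{\varepsilon_t}{h(\omega_t)}
\ \text{ for all }h\in\cH,\qquad
n\doteq\norm{\xi}_\pi,\qquad
\eta\doteq\max_{\norm{h}_\pi=1}\big|\norm{h}_T^2-1\big| .
\]
In an orthonormal basis of $\cH$, the law of large numbers gives $n,\eta\to0$
almost surely, and the central limit theorem gives
$\sqrt T\,\xi\rightsquigarrow\mathcal N(0,\sigma^2I)$. Expanding the loss,
\begin{equation}\label{eq:loss}
L(f^\star+h)-L(f^\star)=\norm{h}_T^2-2\ip{\xi}{h}_\pi
=\norm{h-\xi}_\pi^2-n^2+O(\eta\norm{h}_\pi^2).
\end{equation}
Assume that $\eta\le1/2$ and that $n$ is below a small constant, which is almost
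surely the case for all large $T$. The first equality in \eqref{eq:loss} shows
that
\begin{equation}\label{eq:rate}
L(f^\star+h)\le L(f^\star)\quad\Longrightarrow\quad\norm{h}_\pi\le4n .
\end{equation}
By \eqref{eq:stable}, any fit is therefore $\hat f^s=f_{\theta^\star+\hat v}$
with $\hat v\in\cV_s$ and $\norm{\hat v}=O(n)$. As a competitor, take
$v\in\cV_s$ with $Jv=\Pi_s\xi$. Injectivity of $J$ on $\cV_s$ gives
$\norm{v}=O(n)$. Inserting \eqref{eq:taylor} and \eqref{eq:loss} into
$L(\hat f^s)\le L(f_{\theta^\star+v})$, we obtain
\[
\norm{J\hat v-\xi}_\pi^2-\norm{\Pi_s\xi-\xi}_\pi^2\le O(\eta n^2+n^3).
\]
By the Pythagorean theorem, the left side is $\norm{J\hat v-\Pi_s\xi}_\pi^2$.
One more use of \eqref{eq:taylor} gives
\begin{equation}\label{eq:expansion}
T\,\norm{\hat f^s-f^\star-\Pi_s\xi}_\pi^2=O\big((\eta+n)\,Tn^2\big),
\end{equation}
which tends to zero in probability because $Tn^2$ converges in distribution.
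Hence $T\,\cE(\hat f^s)$ has the same limit as $\norm{\Pi_s\sqrt T\xi}_\pi^2$,
namely $\sigma^2\chi^2_{d_s}$.

\medskip\noindent\textit{Part (b), existence.} Every function of class $s$ has
weights in $\Theta_s$ for which each $A_{ce}$ has orthonormal rows and
$\norm{\bar W_c}=1$: move an $r\times r$ factor of $A_{ce}$ (possibly singular)
and a scalar factor of $\bar W_c$ (possibly zero) into $B_{ce}$. For such
weights, \eqref{eq:product} and \eqref{eq:equiv} give
$\norm{B_{ce}}=\norm{B_{ce}A_{ce}}=O(\norm{f_\theta}_\pi)$. When $\eta\le1/2$,
those among them with $L(f_\theta)\le L(f^\star)$ thus form a nonempty compact
set, by \eqref{eq:rate}. The minimum of $L$ is attained there.

\medskip\noindent\textit{Part (c).} The flat predictor scores $S-1$ tokens, and
the nested predictor scores each of them with probability $1/C$, which gives
the costs $F_s$. Since $F/T\to F_s$, the limit follows from part~(b). The risk
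levels agree when the budgets have the ratio
\[
\frac{d_{\rF}F_{\rF}}{d_{\rN}F_{\rN}}=\kappa(S)
=\frac{d_{\rF}}{d_{\rN}}\Big(C-\frac{C(C-1)S_0}{CS_0+S-1}\Big),
\]
and the last expression shows the monotonicity and both endpoint values.
\end{proof}

\subsection{Further Comparisons}\label{app:further}

The proof gives slightly more than the statement in~\cite{CPM}, in two ways.

\begin{remark}
Invertibility of $W_c^\star$ was used only through $W_c^\star\ne0$ and the rank
hypothesis of Lemma~\ref{lem:key}. So Theorem~\ref{thm:main} holds, with the
same $d_{\rN}$ and $d_{\rF}$, whenever every $W_c^\star$ has rank at least two.
At rank one the lemma fails with any positive constant in place of $1-\rho$.
Indeed, for nonzero vectors $u,w$ and linearly independent vectors $p,q$, we
have $P(up^\top,wq^\top)=P(uq^\top,wp^\top)$, although the two patterns are not
proportional. This is the exceptional fiber found in~\cite{HMK}.
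\end{remark}

\begin{remark}
Fit both predictors on the same sample. Then \eqref{eq:expansion} holds for both
with the same $\xi$, and $\cV_{\rN}\subseteq\cV_{\rF}$ implies
$\cT_{\rN}\subseteq\cT_{\rF}$. Thus $\Pi_{\rF}-\Pi_{\rN}$ is an orthogonal
projection of rank $d_{\rF}-d_{\rN}$, and
\[
T\big(\cE(\hat f^{\rF})-\cE(\hat f^{\rN})\big)
\rightsquigarrow\sigma^2\chi^2_{d_{\rF}-d_{\rN}} .
\]
For $\sigma>0$ this limit is almost surely positive, so
$\Pr[\cE(\hat f^{\rN})<\cE(\hat f^{\rF})]\to1$.
\end{remark}

\end{document}
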